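\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\setlist[enumerate]{label=(\roman*)}

\title{Speciation in generative Diffusion Models:\\
a short proof of the Lyapunov--Schmidt reduction via mean shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As the noise level of a diffusion model decreases, new modes appear in the noised
density. Causin and Marta showed that, near a simple degenerate mode, the zeros of the
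score are governed by one scalar equation whose coefficients are posterior cumulants,
and that this equation describes a fold or, under a symmetry, a pitchfork. We give a
short and self-contained proof of this result for an arbitrary data distribution.
Projected off the critical direction, the posterior mean is a holomorphic contraction,
and its fixed point is the slaving map. The reduction is therefore analytic, and what
remains is algebra: the exponential series, taken to third order, gives all four
coefficients, and a single factorization gives both normal forms. The proof uses no
implicit function theorem, no heat equation and no singularity theory.
\end{abstract}

\noindent\textbf{Key words.} Diffusion models, speciation, Lyapunov--Schmidt reduction,
mean shift, fold, pitchfork

\section{Introduction}

Diffusion models generate samples by following the score of a Gaussian smoothing of the
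data from high to low noise \cite{Song}. Along the way the smoothed density acquires new
modes. These \emph{speciation events} were first described as instances of symmetry
breaking \cite{Raya,Biroli}. That the typical event under Gaussian smoothing is instead
a fold is known in scale-space theory \cite{Damon}, and was proved for mixtures of heat
kernels on compact manifolds by Marta and Causin \cite{MC}. For two-component mixtures,
the ridgeline of Ray and Lindsay \cite{RL} reduces the problem to one dimension
\cite{CM2}.

\medskip
\noindent The result that concerns us is due to Causin and Marta \cite{CM} and holds for
every data distribution. It consists of a Lyapunov--Schmidt reduction of the score
\cite[Theorem~5.6, Lemma~5.7]{CM}, closed formulas for the reduced coefficients
\cite[Proposition~5.8]{CM}, and the classification of the event
\cite[Propositions~5.9 and~5.12]{CM}. Their proof follows the general method of
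\cite{GS}. The slaving map comes from the implicit function theorem. The coefficients
come from repeated implicit differentiation, a recursion for posterior cumulants and the
heat equation. The fold takes a second application of the implicit function theorem, and
the pitchfork takes a recognition theorem. The other standard approach to a fold
\cite{CR} parametrizes the zero set directly, but it needs transversality from the
outset and does not give the reduction.

\medskip
\noindent The Gaussian structure makes most of this machinery unnecessary. The
simplifications are the following.
\begin{itemize}
\item \emph{Reduction by mean shift.} The Jacobian of the posterior mean is a covariance
matrix divided by the noise variance. Across the critical direction its eigenvalues lie
in $[0,1)$, so the transverse equation is already a contraction. Iterating it gives an
analytic slaving map (Theorem~\ref{thm:LS}).
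\item \emph{Coefficients from one series.} Changing the point and changing the noise
level amount to one exponential reweighting of a fixed posterior. Expanding that
exponential gives the four coefficients together (Proposition~\ref{prop:coeff}).
\item \emph{One argument for both bifurcations.} A pitchfork divided by its amplitude is
a fold, and a fold is put in normal form by grouping the terms of a power series
(Propositions~\ref{prop:fold} and~\ref{prop:pitch}).
\end{itemize}
These statements contain the results of \cite{CM} listed above, under the same
hypotheses and with analyticity in place of smoothness. Beyond calculus, the proofs use
only the contraction principle and the fact that locally uniform limits of holomorphic
maps are holomorphic.

\medskip
\noindent The ingredients have precedents. Mean shift goes back to \cite{FH}. Its
Jacobian and convergence near a nondegenerate mode are analyzed in \cite{CP} and, for
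diffusion denoisers, in \cite{LFL}. A version projected on moving Hessian eigenspaces is
used to find density ridges \cite{OE,ZC}. In \cite{CM} mean shift serves to locate modes
numerically, but plays no part in the proofs. Solving implicit equations by successive
approximations is classical \cite{Goursat}, as are weighted expansions and the square
root substitution of the Morse lemma \cite{Milnor}. What we add is the way they combine
at a degenerate mode.

\medskip
\noindent Structure of the paper. Section~\ref{sec:setting} fixes the setting.
Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:dim} is an independent
supplement showing that the hypotheses of the fold are generic, and
Section~\ref{sec:disc} comments on the scope of the method.

\section{Diffusion models and soft critical points}\label{sec:setting}

\subsection{Noised density and posterior}
Let $p_0$ be any probability measure on $\R^d$. For $\eta>0$ let $p_\eta$ be the density
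of $p_0*\mathcal N(0,\eta I)$; Ornstein--Uhlenbeck marginals are dilations of these
densities. Write $S_\eta=\nabla\log p_\eta$ for the score and $H_\eta=\nabla^2\log p_\eta$
for the Hessian. The posterior at $(x,\eta)$ is the probability measure proportional to
$e^{-|x-y|^2/(2\eta)}p_0(dy)$. Denote its mean by $m_\eta(x)$ and its covariance by
$\Sigma_\eta(x)$. Differentiation under the integral sign gives Tweedie's formulas
\cite{Efron}
\begin{equation}\label{eq:tweedie}
 S_\eta(x)=\frac{m_\eta(x)-x}{\eta},\qquad
 D_xm_\eta=\frac{\Sigma_\eta}{\eta},\qquad
 H_\eta=\frac{\Sigma_\eta-\eta I}{\eta^2}.
\end{equation}

\subsection{Soft critical points}
\begin{definition}[\cite{CM}]
A pair $(x_c,\eta_c)$ is a \emph{soft critical point} if $S_{\eta_c}(x_c)=0$ and
$H_{\eta_c}(x_c)$ is singular and negative semidefinite. It is \emph{simple} if the kernel
is spanned by one unit vector $e$.
\end{definition}

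Throughout Section~\ref{sec:main} we fix a simple soft critical point. Let
$E_s=e^\perp$, let $P$ be the orthogonal projection onto $E_s$, and put
$\chi=\eta-\eta_c$. The symbol $\E$ refers to a random vector $Y$ with the posterior law
at $(x_c,\eta_c)$, and
\[
 \zeta=Y-x_c,\qquad \xi=\ip e\zeta,\qquad \Sigma=\Sigma_{\eta_c}(x_c).
\]
By \eqref{eq:tweedie}, and because a covariance is positive semidefinite,
\begin{equation}\label{eq:soft}
 \E\zeta=0,\qquad \Sigma e=\eta_c\,e,\qquad
 \rho:=\eta_c^{-1}\bigl\|\Sigma|_{E_s}\bigr\|<1 .
\end{equation}
The coefficients will be expressed through
\[
 m_3=\E\bigl[|\zeta|^2\zeta\bigr],\qquad k=P\,\E[\xi^2\zeta],\qquad
 R=\bigl((\Sigma-\eta_cI)|_{E_s}\bigr)^{-1}
\]
and two contractions of the fourth cumulant $\kappa_4$ of $\zeta$. With $(e_j)$ an
orthonormal basis, the definition of $\kappa_4$ and $\Sigma e=\eta_ce$ give
\[
 K:=\kappa_4(e,e,e,e)=\E\xi^4-3\eta_c^2,\qquad
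 K':=\sum_j\kappa_4(e,e,e_j,e_j)=\E\bigl[\xi^2|\zeta|^2\bigr]-\eta_c\E|\zeta|^2-2\eta_c^2 .
\]

\noindent\emph{In the proofs of Section~\ref{sec:main} we take $x_c=0$ and $\eta_c=1$.}
This is achieved by the map $y\mapsto(y-x_c)/\sqrt{\eta_c}$, which divides lengths by
$\sqrt{\eta_c}$, divides variances by $\eta_c$ and multiplies the score by
$\sqrt{\eta_c}$. Every statement below is invariant under this change.

\section{Reduced equation and bifurcation type}\label{sec:main}

\subsection{A posterior identity}
For complex vectors, $\ip\cdot\cdot$ is bilinear and $|\cdot|$ is the Hermitian norm.

\begin{lemma}[Reweighting]\label{lem:tilt}
Let $x_c=0$, $\eta=1+\chi$ and $\Lambda=\ip x\zeta+\frac12\chi|\zeta|^2$. Then
\begin{equation}\label{eq:tilt}
 m_\eta(x)=\frac{\E[\zeta\,e^{\Lambda/\eta}]}{\E[e^{\Lambda/\eta}]} .
\end{equation}
The right side is holomorphic near $(x,\chi)=(0,0)$ in $\mathbb C^d\times\mathbb C$, and
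both expectations can be expanded in power series term by term.
\end{lemma}

\begin{proof}
Formula \eqref{eq:tilt} follows from
\[
 -\frac{|x-y|^2}{2\eta}
 =-\frac{|y|^2}{2}+\frac{\ip xy+\frac12\chi|y|^2}{\eta}-\frac{|x|^2}{2\eta},
\]
since the last term does not depend on $y$. For complex $|x|\le1$ and $|\chi|\le\frac14$
we have $|\Lambda/\eta|\le\frac43|\zeta|+\frac16|\zeta|^2$, whereas the law of $\zeta$ is a
multiple of $e^{-|y|^2/2}p_0(dy)$. Both integrands are thus dominated, and the denominator
equals $1$ at the origin.
\end{proof}

\subsection{Lyapunov--Schmidt reduction}

\begin{theorem}[Reduction of the score]\label{thm:LS}
There are $\varepsilon,\delta,r>0$ and a real-analytic map
$(u,\eta)\mapsto V_\eta(u)\in E_s$, defined for $|u|<\varepsilon$ and $|\chi|<\delta$, with
$|V|<r$ and $V_{\eta_c}(0)=\partial_uV_{\eta_c}(0)=0$, such that the following holds. Set
\begin{gather*}
 \mathcal U=\{x_c+ue+v:\ |u|<\varepsilon,\ v\in E_s,\ |v|<r\},\\
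 x(u,\eta)=x_c+ue+V_\eta(u),\qquad \Phi_\eta(u)=\ip e{S_\eta(x(u,\eta))}.
\end{gather*}
\begin{enumerate}
\item For $|\chi|<\delta$ and $x\in\mathcal U$, with $u=\ip e{x-x_c}$,
\[
 S_\eta(x)=0\iff x=x(u,\eta)\ \text{ and }\ \Phi_\eta(u)=0 .
\]
\item One has $\partial_u\log p_\eta(x(u,\eta))=\Phi_\eta(u)$, and $H_\eta(x(u,\eta))$ is
congruent to $\operatorname{diag}(\Phi_\eta'(u),N)$ with $N$ negative definite. Thus a zero
of $\Phi_\eta$ gives a nondegenerate mode if $\Phi_\eta'<0$ there, and a saddle with one
unstable direction if $\Phi_\eta'>0$.
\end{enumerate}
These conclusions persist when $\varepsilon$ and $\delta$ are decreased.
\end{theorem}

\begin{proof}
Consider the projected mean shift $T(u,\chi,v)=P\,m_\eta(ue+v)$, $v\in E_s$. By
\eqref{eq:tweedie},
\begin{equation}\label{eq:T}
 \eta\,PS_\eta(ue+v)=T(u,\chi,v)-v .
\end{equation}
At the origin $T=0$, $\partial_uT=P\Sigma e=0$ and $\partial_vT=\Sigma|_{E_s}$, which has
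norm $\rho<1$.

(i) Fix $q\in(\rho,1)$. By Lemma~\ref{lem:tilt} there is $r>0$ such that $T$ is
holomorphic, with $\|\partial_vT\|\le q$, near the complex set $|u|,|\chi|,|v|\le r$.
Choose $\varepsilon=\delta\le r$ so that $|T(u,\chi,0)|<(1-q)r$ for
$|u|,|\chi|<\varepsilon$. Then $T(u,\chi,\cdot)$ is a $q$-contraction of the ball
$|v|\le r$ into its interior. Its iterates from $v=0$ are holomorphic in $(u,\chi)$, real
for real arguments, and converge uniformly to the unique fixed point $V_\eta(u)$. Hence
$V$ is real-analytic, and (i) follows from \eqref{eq:T}. At $(u,\chi)=(0,0)$ uniqueness
gives $V=0$, and the chain rule gives $\partial_uV=\Sigma\,\partial_uV$, so that
$\partial_uV=0$.

(ii) Along $x(u,\eta)$ we have $S_\eta=\Phi_\eta e$. The tangent vector
$w=e+\partial_uV$ satisfies $\ip we=1$. Hence $\ip{S_\eta}w=\Phi_\eta$ and, differentiating
in $u$, $H_\eta w=\Phi_\eta'e$. For $s\in\R$ and $z\in E_s$ this gives
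\[
 \ip{sw+z}{H_\eta(sw+z)}=s^2\Phi_\eta'+\ip z{H_\eta z},
\]
and $\eta\ip z{H_\eta z}=\ip z{\partial_vT\,z}-|z|^2\le-(1-q)|z|^2$ by \eqref{eq:T}.
\end{proof}

\subsection{Classification of the bifurcation}

\begin{proposition}[Reduced coefficients]\label{prop:coeff}
The reduced function has the expansion
\begin{equation}\label{eq:Phi}
 \Phi_\eta(u)=B\chi+\frac A2u^2+D\chi u+\frac C6u^3+O\bigl(\chi^2+|\chi|u^2+u^4\bigr),
\end{equation}
where
\[
 A=\frac{\E\xi^3}{\eta_c^3},\qquad
 B=\frac{\ip e{m_3}}{2\eta_c^3},\qquad
 C=\frac{K-3\ip k{Rk}}{\eta_c^4},\qquad
 D=\frac{K'-\ip k{RPm_3}}{2\eta_c^4}.
\]
\end{proposition}

\begin{proof}
Write $x=ue+v$. Give $u$ weight $1$, give $\chi$ and the coordinates of $v$ weight $2$, and
let $O_n$ denote a power series whose monomials have weight at least $n$. With
$L=\ip v\zeta+\frac12\chi|\zeta|^2$ we have $\Lambda/\eta=uξ+L-\chi u\xi+O_4$. Therefore
$e^{\Lambda/\eta}=1+u\xi+G_2+G_3+O_4$, where
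\[
 G_2=L+\tfrac12u^2\xi^2,\qquad G_3=u\xi L+\tfrac16u^3\xi^3-\chi u\xi .
\]
By \eqref{eq:tweedie} and \eqref{eq:tilt},
\[
 \eta\,\E[e^{\Lambda/\eta}]\;S_\eta(x)=\E\bigl[(\zeta-ue-v)\,e^{\Lambda/\eta}\bigr].
\]
On the right, the parts of weight $0$ and $1$ are $\E\zeta=0$ and $u(\Sigma e-e)=0$. Since
$\E\xi=0$, the parts of weight $2$ and $3$ are
\begin{align*}
 F_2&=\E[\zeta G_2]-v=(\Sigma-I)v+\tfrac12\chi m_3+\tfrac12u^2\,\E[\xi^2\zeta],\\
 F_3&=\E[\zeta G_3]-ue\,\E G_2 .
\end{align*}
On the left, $\eta\,\E[e^{\Lambda/\eta}]=1+O_2$, so this factor does not matter below
weight $4$ and $S_\eta(x)=F_2+F_3+O_4$. Using $\E\xi^2=1$ and
$\E G_2=\frac12(\chi\E|\zeta|^2+u^2)$, we read off the two components:
\begin{align}
 PS_\eta(x)&=(\Sigma-I)v+\tfrac12(\chi Pm_3+u^2k)+O_3,\label{eq:trans}\\
 \ip e{S_\eta(x)}&=\tfrac12\chi\ip e{m_3}+\tfrac12u^2\,\E\xi^3
   +u\ip kv+\tfrac12K'\chi u+\tfrac16Ku^3+O_4 .\label{eq:crit}
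\end{align}
Theorem~\ref{thm:LS} says that $V=O_2$, so substituting $v=V$ preserves the remainders.
Equation \eqref{eq:trans} then gives $V=-\frac12R(\chi Pm_3+u^2k)+O_3$, and inserting this
in \eqref{eq:crit} gives \eqref{eq:Phi}.
\end{proof}

Both bifurcations are now consequences of one fact about series in two variables.

\begin{lemma}[Factorization]\label{lem:fact}
Let $f(u,\chi)$ be real-analytic near the origin, where $f=\partial_uf=0$,
$\alpha:=\frac12\partial_u^2f\neq0$ and $\beta:=\partial_\chi f\neq0$. Put
$\sigma=\sgn(\alpha\beta)$. On a suitable, arbitrarily small rectangle $|u|<\varepsilon$,
$|\chi|<\delta$,
\begin{equation}\label{eq:fact}
 f=b\,(\chi+\sigma X^2),\qquad X=u\,|a/b|^{1/2},\qquad \partial_uX>0,
\end{equation}
where $a(u)$ and $b(u,\chi)$ are analytic and nonvanishing, $a(0)=\alpha$ and
$b(0,0)=\beta$. If $f$ is even in $u$, so are $a$ and $b$. The function $f(\cdot,\chi)$ has
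no zero when $\sigma\chi>0$. When $\sigma\chi<0$ it has exactly two,
\[
 u_\pm=\pm\sqrt{-\beta\chi/\alpha}+O(|\chi|),\qquad\text{and}\qquad
 \sgn\partial_uf(u_\pm,\chi)=\pm\sgn\alpha .
\]
\end{lemma}

\begin{proof}
Separating the monomials that contain $\chi$ from the others gives
$f=\chi\,b(u,\chi)+u^2a(u)$, which is the identity in \eqref{eq:fact}. Take $\varepsilon$
so small that $ab\ne0$ and $\partial_uX\ge c>0$ for $|u|,|\chi|<\varepsilon$, and take
$\delta\le\min(\varepsilon,c^2\varepsilon^2)$. If $\sigma\chi>0$ there is no zero. If
$\sigma\chi<0$ the zeros solve $X=\pm\sqrt{|\chi|}$. Since $X$ increases in $u$ and
vanishes at $u=0$, each sign gives exactly one solution, with $|u_\pm|\le\sqrt{|\chi|}/c$.
The asymptotics follow from $u_\pm=\pm|\chi b/a|^{1/2}$, and the signs from
$\partial_uf=2\sigma bX\,\partial_uX$ at a zero.
\end{proof}

\subsubsection{Generic fold}

\begin{proposition}[Fold]\label{prop:fold}
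Suppose $AB\ne0$, and decrease $\varepsilon,\delta$ if necessary. For $AB\chi>0$ the
density $p_\eta$ has no critical point in $\mathcal U$. For $AB\chi<0$ it has exactly two,
with amplitudes
\[
 u_\pm=\pm\sqrt{-2B\chi/A}+O(|\chi|).
\]
The one with $Au<0$ is a mode and the other is a saddle with one unstable direction. The
number of local maxima in $\mathcal U$ thus changes between $0$ and $1$, and the pair is
born as the noise decreases if and only if $AB>0$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:fact} to $f=\Phi$, with $\alpha=A/2$ and $\beta=B$, and then
Theorem~\ref{thm:LS}.
\end{proof}

\subsubsection{Symmetric pitchfork}

\begin{proposition}[Pitchfork]\label{prop:pitch}
Suppose that $p_0$ is invariant under an isometry $Q$ of $\R^d$ with $Q(x_c)=x_c$ and
$Q(x_c+e)=x_c-e$. Then $\Phi_\eta$ is odd, $A=B=0$, and $x(0,\eta)$ is a branch of critical
points fixed by $Q$. If moreover $CD\ne0$, then after decreasing $\varepsilon,\delta$:
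\begin{enumerate}
\item $\Phi$ is $\mathbb Z_2$-equivalent to the pitchfork normal form, that is,
\[
 \Phi_\eta(u)=\tau\,\bigl((\sgn C)\,X^3+(\sgn D)\,\chi X\bigr),
\]
with $\tau(u,\chi)>0$ even in $u$, $X(u,\chi)$ odd in $u$, and $\partial_uX>0$;
\item nonzero roots of $\Phi_\eta$ exist exactly when $CD\chi<0$, and then there are two,
with $u_\pm^2=-6D\chi/C+O(\chi^2)$;
\item these roots give modes if $C<0$ and saddles if $C>0$, while $x(0,\eta)$ is a mode if
$D\chi<0$ and a saddle if $D\chi>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $x_c=0$ the map $Q$ is orthogonal, commutes with $P$, and satisfies
$m_\eta\circ Q=Q\circ m_\eta$. Hence $T(-u,\chi,Qv)=QT(u,\chi,v)$, and uniqueness of the
fixed point gives $x(-u,\eta)=Qx(u,\eta)$. Since $S_\eta\circ Q=Q\circ S_\eta$ and $Qe=-e$,
the function $\Phi_\eta$ is odd. This proves the first assertions.

Now apply Lemma~\ref{lem:fact} to the even analytic function $f=\Phi/u$, with $\alpha=C/6$
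and $\beta=D$. Multiplying \eqref{eq:fact} by $u=X|b/a|^{1/2}$ gives (i), with
$\tau=|b|^{3/2}|a|^{-1/2}$. Evenness gives $b/a=6D/C+O(u^2+|\chi|)$, so that
$u_\pm^2=-\chi b/a$ yields (ii). Finally, $\Phi_\eta'(u_\pm)=u_\pm\,\partial_uf(u_\pm,\chi)$
has the sign of $C$, and $\Phi_\eta'(0)=\chi\,b(0,\chi)$ has the sign of $D\chi$. So (iii)
follows from Theorem~\ref{thm:LS}(ii).
\end{proof}

\begin{remark}[Barrier exponents]
By Theorem~\ref{thm:LS}(ii), the log-density barrier between a mode and the adjacent saddle
is the integral of $|\Phi_\eta|$ between them. Integrating \eqref{eq:Phi}, whose remainder
is odd in $u$ in the symmetric case, recovers the two laws of \cite{CM}:
\[
 \frac{4\sqrt2}{3}\,\frac{|B\chi|^{3/2}}{|A|^{1/2}}+O(\chi^2)\quad\text{(fold)},\qquad
 \frac{3D^2\chi^2}{2|C|}+O(|\chi|^3)\quad\text{(pitchfork)}.
\]
\end{remark}

\begin{example}[Doublet]
Let $d=1$ and $t>0$. Put atoms at $t$ and $-1/t$, weighted so that their posterior
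probabilities at $(x,\eta)=(0,1)$ are $1/(1+t^2)$ and $t^2/(1+t^2)$. Then $\E\zeta=0$ and
$\E\zeta^2=1$, so $(0,1)$ is a soft critical point, and
\[
 A=2B=t-t^{-1},\qquad C=2D=t^2+t^{-2}-4 .
\]
For $t\neq1$ a mode--saddle pair is born as $\eta$ decreases through $1$. For $t=1$ the mode
at the origin splits in two, with $u_\pm^2=-3\chi+O(\chi^2)$. This agrees with the exact
critical point equation $u=\tanh(u/\eta)$.
\end{example}

\section{Dimension of the critical subspace and genericity}\label{sec:dim}

In \cite[Section~6]{CM} the genericity of a one-dimensional kernel is derived from a
transversality assumption. The following count is in the spirit of \cite{Damon,MC}. It
needs no such assumption and also covers the condition $AB\ne0$. Applied with $\nu=p_0$ and
small weights, it shows that an arbitrarily small perturbation of any data distribution has
only folds at its soft critical points.

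\begin{proposition}[Folds are generic]\label{prop:generic}
Let $\nu$ be a finite positive measure on $\R^d$, possibly zero. Let $y_1,\dots,y_n$ be
points on which no nonzero polynomial of degree at most $3$ vanishes identically. For almost
every $\omega\in(0,\infty)^n$, all soft critical points of the probability measure
proportional to $\nu+\sum_i\omega_i\delta_{y_i}$ are simple and satisfy $AB\ne0$.
\end{proposition}

\begin{proof}
Suppose the conclusion fails at $(x,\eta)$. Then some unit vector $e$ in the kernel of
$H_\eta(x)$ has $\E\xi^3=0$ or $\E[\xi|\zeta|^2]=0$. For a simple point this is
Proposition~\ref{prop:coeff}. Otherwise the unit sphere of the kernel is connected, and the
odd continuous function $e\mapsto\E\xi^3$ vanishes somewhere on it. Thus, with $z=y-x$, the
posterior expectations of the $2d+1$ scalar polynomials
\[
 z,\qquad \ip ez\,z-\eta e,\qquad g(z)
\]
vanish, where $g(z)$ is either $\ip ez^3$ or $\ip ez|z|^2$.

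These polynomials have independent leading parts, so their restrictions to the $y_i$ are
linearly independent. After clearing the normalization of the posterior, we obtain $2d+1$
affine equations in $\omega$ of full rank. Their coefficients are smooth in $(x,\eta,e)$,
which ranges over a manifold of dimension $2d$. Locally, Cramer's rule expresses $2d+1$ of
the weights through these $2d$ parameters and the other $n-2d-1$ weights. For each choice of
$g$, the exceptional $\omega$ therefore lie in countably many smooth images of open subsets
of $\R^{n-1}$, which form a null set.
\end{proof}

\section{Discussion and conclusions}\label{sec:disc}

The proof rests on two properties of the posterior mean: it contracts across the critical
direction, and it is a ratio of exponential integrals. The first gives the slaving map and,
with the same constant $q$, the negativity of the transverse Hessian. The second makes the
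slaving map analytic, which turns the computation of the coefficients and the recognition of
both normal forms into operations on power series. The construction is also an algorithm,
since $j$ projected mean-shift steps approximate $V$ to within $q^jr$.

\medskip
\noindent The method has two limits.
\begin{enumerate}
\item The contraction uses the negative semidefiniteness of the Hessian, so degenerate
saddles are not covered. They are excluded in \cite{CM} as well, and no mode is born at
them.
\item Identity \eqref{eq:tilt} concerns the exact score. The estimates for perturbed and
learned scores in \cite[Section~7]{CM} are separate results, and we have not reproved them.
\end{enumerate}

\end{document}
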